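# Root-n Causal Inference for Semi-Continuous Exposures Without a Dose Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-continuous exposure has a binary status and, among the exposed, a dose. The two-stage estimators of Wang et al. (2025) need a correct propensity score model for the dose in both stages. We remove this requirement. For any linear structural mean model, with dose–response shape and effect modifiers of the analyst's choosing, we give a closed-form estimator that is root-$n$ consistent and asymptotically normal if either the exposure-status model or the baseline outcome model is correct. No model, smoothness condition or instrument relevance condition is placed on the dose. The key fact is that each direction of the causal parameter is either unconfounded or identified by using exposure status as an instrument. For linear dose effects, we determine exactly which combinations of four working models permit root-$n$ estimation. With a correct status model and normal errors, no estimator has smaller asymptotic risk than ours outside a meagre set of laws. We also obtain the minimax rate, $n^{-1/4}$, over a sequence of classes that exhausts the model.

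## 1 Introduction

### 1.1 Background

Exposures such as alcohol or tobacco use are zero for part of the population and vary continuously in the rest. Confounders can affect both who is exposed and how much. Akkaya Hocagil et al. (2021) and Li et al. (2023) fit one propensity score (PS) model for each part, and Wang et al. (2025) developed this into a two-stage causal analysis. Their Theorems 1–3 give an asymptotically normal estimator of the dose effect when the dose model is correct. They do the same for the status effect when, in addition, the status model or the imputation model is correct. Every conclusion therefore rests on the dose model, and the authors leave open how to protect the analysis when it fails.

General methods give only part of an answer. G-estimation and its doubly robust versions need the outcome model or the conditional mean of the whole exposure, dose included (Robins et al., 1992; Vansteelandt and Joffe, 2014). Double machine learning needs the product of the dose and outcome regression errors to be $o_p(n^{-1/2})$ (Chernozhukov et al., 2018). Recent refinements relax this condition but still require convergence rates (Jin et al., 2025; Gu et al., 2026). The any-one robust estimator of Lipkovitz (2026) concerns treatments defined by several binary conditions and assumes invariant density ratios.

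The work closest to ours uses status-by-covariate interactions as instruments for a mediator or a received dose (Ten Have et al., 2007; Dunn and Bentall, 2007; Small, 2011). Tsyawo (2021) and Gao and Wang (2023) likewise obtain instruments from a nonlinear first stage. These methods assume a rank condition. In the setting of Wang et al., with linear effect modification, that condition fails exactly when their dose model is correct.

In this article we borrow these instruments and show that the rank condition can be dropped, because a direction in which it fails is not confounded. This gives root-$n$ inference from the status model alone, for an arbitrary dose distribution and an arbitrary baseline outcome regression. To our knowledge, no earlier estimator has this property. We also prove matching lower bounds.

Section 2 gives the model and assumptions. Section 3 presents the estimator and its large sample properties, Section 4 the lower bounds, and Section 5 a discussion. Proofs are in Appendices A–C.

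### 1.2 A Motivating Example

Let $X$ and $W$ be independent standard normal variables, and let exposure status be a fair coin. Suppose the dose among the exposed is $\kappa(X^2-1)+W$, the mean unexposed outcome is $X^2-1$, the dose effect is linear, and the error variance is $\sigma^2$.

With working models linear in $X$, the dose-effect estimator of Wang et al. has asymptotic bias $2\kappa/(1+2\kappa^2)$. It is consistent only if $\kappa=0$. The interaction instruments are relevant only if $\kappa\ne0$. The estimator of Section 3 is asymptotically normal and unbiased in both cases, with variance $2\sigma^2$ if $\kappa=0$ and $2\sigma^2/\kappa^2$ otherwise. It stays valid when the two quadratics are replaced by any measurable functions with finite moments of all orders.

## 2 A Structural Model for a Semi-Continuous Exposure

### 2.1 Notation and Causal Estimands

We observe $n$ independent copies of $(Y,A,D,X)$. Here $Y$ is the outcome, $A\in\{0,1\}$ the exposure status, $D$ the dose (set to $0$ when $A=0$), and $X\in\mathbb R^p$ the confounders. The potential outcomes are $Y(1,d)$ and $Y(0,0)$. For a reference dose $c$, the estimands are

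$$\Delta_D=E\{Y(1,d+1)-Y(1,d)\mid A=1\},\qquad \Delta_0(c)=E\{Y(1,c)-Y(0,0)\}.$$

Let $\phi(d,x)\in\mathbb R^k$ be a known function, which may contain splines in $d$ and interactions with $x$. Put

$$F=A\phi(D,X),\quad \pi=P(A=1\mid X),\quad \nu=E(F\mid A=1,X),\quad \bar F=E(F\mid X)=\pi\nu .$$

The working models use a known vector $B=B(X)$ with first entry $1$, such as $(1,X')'$. We write $\mathbb P_n$ for the sample mean.

### 2.2 Assumptions

**Assumption 1 (Identification).** The observed outcome is $Y=Y(A,D)$, the potential outcomes are jointly independent of $(A,D)$ given $X$, and $0<\pi<1$ almost surely.

**Assumption 2 (Structural mean model).** $E\{Y(1,d)-Y(0,0)\mid X\}=\theta'\phi(d,X)$ for some $\theta\in\mathbb R^k$.

**Assumption 3 (Regularity).** $Y$ and $F$ have moments of all orders, $Ee^{\lambda|B|}<\infty$ for all $\lambda$, and $E(FF')$ and $E(BB')$ are nonsingular.

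Assumption 3 allows normal covariates. Assumptions 1 and 2 enter the proofs only through positivity and the partially linear regression (Robinson, 1988)

$$Y=g(X)+\theta'F+\epsilon,\qquad E(\epsilon\mid A,D,X)=0, \tag{1}$$

where $g=E\{Y(0,0)\mid X\}$ is unrestricted.

### 2.3 Working Models and the Linear Dose Case

For comparison with Wang et al., let $L=A(D-c)$ and consider

$$E(Y\mid A,D,X)=g(X)+A\tau(X)+\psi_{11}L,\qquad \psi_{12}=E\tau(X), \tag{2}$$

where $g(X)$ and $\tau(X)$ have moments of all orders. Then $\Delta_D=\psi_{11}$ and $\Delta_0(c)=\psi_{12}$. Their data-generating model is (2) with $g$ linear and $\tau$ constant.

Their theorems also need a conditional restriction of this kind. For example, take $X,W,A$ as in Section 1.2, with $D=X+W$ among the exposed, $Y(1,d)=Xd^2$ and $Y(0,0)=0$. Their marginal model holds with zero effects and their dose model is correct, yet their Stage I estimator tends to $2$.

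With $\mu=E(D\mid A=1,X)$, the four working models are as follows.

- $\mathcal M_1$ (dose): $\mu$ is linear in $B$.
- $\mathcal M_2$ (status): $\operatorname{logit}\pi$ is linear in $B$.
- $\mathcal M_3$ (baseline outcome): $g$ is linear in $B$.
- $\mathcal M_4$ (effect modification): $\tau$ is linear in $B$.

Write $\mathcal M_{ij}=\mathcal M_i\cap\mathcal M_j$. The imputation model of Wang et al. is $\mathcal M_{34}$. Under $\mathcal M_4$, model (2) is the case of (1) with

$$\phi(d,x)=(d-c,\;B(x)')'. \tag{3}$$

## 3 Two-Stage Estimation Without a Dose Model

The two stages correspond to a decomposition of $\mathbb R^k$. Define

$$\mathcal N=\{a\in\mathbb R^k: a'\bar F=0\text{ almost surely}\},$$

and let $Q$ be the orthogonal projection onto $\mathcal N$. If $a\in\mathcal N$, then $E(a'F\mid A,X)=0$. Thus $a'F$ is uncorrelated with every function of $X$ and can serve as its own instrument. If $a\notin\mathcal N$, then $(A-\pi)a'\nu$ is uncorrelated with every function of $X$, and its covariance with $a'F$ is $E\{\pi(1-\pi)(a'\nu)^2\}>0$. This second instrument stays valid when $\nu$ is replaced by any other function of $X$, so $\nu$ need not be estimated at any rate.

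Let $\mathcal C_n$ be nested, nonrandom partitions of $\mathbb R^p$ into at most $n^{1/3}$ Borel strata that together generate the Borel sets. One choice is the dyadic cubes of side $2^{-j}$ in $[-j,j)^p$ and their complement, with $j=j_n\to\infty$ slowly.

We use three $n\times n$ matrices, applied coordinatewise to the $n$ sample values of a variable. The matrix $\mathsf S$ replaces each value by its stratum mean, $\mathsf P$ gives least squares fitted values on $B$, and

$$\mathsf R=(\mathsf I-\mathsf S)(\mathsf I-\mathsf P).$$

Let $\mathsf R_1$ be the matrix $\mathsf R$ computed among the exposed, with zero rows and columns for the unexposed.

### 3.1 Stage I: The Unconfounded Directions

We estimate $\mathcal N$ with the integrated conditional moment device of Bierens (1982). Let

$$\hat K=n^{-2}\sum_{i,j}e^{-|X_i-X_j|^2/2}F_iF_j',$$

and let $\hat Q$ be the orthogonal projection onto the eigenvectors of $\hat K$ with eigenvalues at most $n^{-1/2}$. The Stage I equation uses only the outcomes of the exposed:

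$$\hat Q\,\mathbb P_n\{F\cdot\mathsf R_1(Y-\theta'F)\}=0. \tag{4}$$

### 3.2 Stage II: The Confounded Directions

Let $\hat\pi$ be the logistic regression fit of $A$ on $B$, and put $\hat w=A/\hat\pi-1$. The Stage II equation compares the exposed with the unexposed:

$$(I-\hat Q)\,\mathbb P_n\{\hat w\,(\mathsf SF)\cdot\mathsf R(Y-\theta'F)\}=0. \tag{5}$$

### 3.3 Large Sample Properties and Inference

The left sides of (4) and (5) lie in complementary subspaces, so both vanish exactly when their sum does. The solution is

$$\hat\theta=\hat J^{-1}\mathbb P_n(\hat HY),\qquad \hat J=\mathbb P_n(\hat HF'),\qquad \hat H=\mathsf R_1'(\hat QF)+\mathsf R'\{\hat w\,(I-\hat Q)\mathsf SF\}.$$

Estimators are set to zero when undefined. Let $\pi^*$ be the limit of $\hat\pi$, so that $\pi^*=\pi$ under $\mathcal M_2$, and define

$$H=QF+(A-\pi)\bar F/\pi^*,\qquad J=E(HF').$$

**Theorem 1.** *Under Assumptions 1–3, $J$ is nonsingular and $\hat\theta$ is consistent. If at least one of $\mathcal M_2$ and $\mathcal M_3$ also holds, then*

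$$\sqrt n(\hat\theta-\theta)=J^{-1}\sqrt n\,\mathbb P_n(H\epsilon)+o_p(1)\ \to_d\ N(0,\Sigma),\qquad \Sigma=J^{-1}E(HH'\epsilon^2)(J^{-1})'. \tag{6}$$

*A consistent estimator of $\Sigma$ is $\hat J^{-1}\mathbb P_n(\hat H\hat H'\hat\epsilon^2)(\hat J^{-1})'$, where $\hat\epsilon=\mathsf R(Y-\hat\theta'F)$.*

Wald intervals for the causal estimands follow by the delta method. For example, if $\phi(c,X)$ is square integrable, then $\hat\theta'\mathbb P_n\phi(c,X)$ estimates $\Delta_0(c)$ with influence function $E\{\phi(c,X)\}'J^{-1}H\epsilon+\theta'\phi(c,X)-\Delta_0(c)$.

The same argument removes the dose regression from the rate condition of double machine learning.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $1/\pi$ have moments of all orders. Let $\check\pi$ and $\check g$ come from an independent sample, with $\|1/\check\pi-1/\pi\|_{L^q}+\|\check g-g\|_{L^q}=o_p(1)$ for every $q<\infty$ and*

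$$\|1/\check\pi-1/\pi\|_{L^3}\,\|\check g-g\|_{L^3}=o_p(n^{-1/2}).$$

*Put $\check H=\hat QF+(A/\check\pi-1)(I-\hat Q)\mathsf SF$. Then $\{\mathbb P_n(\check HF')\}^{-1}\mathbb P_n\{\check H(Y-\check g)\}$ satisfies (6) with $\pi^*=\pi$.*

We now return to (2), without assuming $\mathcal M_4$. Let $\hat\psi_{11}$ be the first entry of $\hat\theta$ computed with (3). Let $\hat\psi_{12}$ be the augmented inverse probability weighted (AIPW) estimator of Wang et al., with offset $\hat\psi_{11}L$ and working models in $B$.

**Theorem 2.** *Let (2) and Assumptions 1 and 3 hold, with $\phi$ as in (3) and $\epsilon$ the residual in (2).*

*(a) The estimator $\hat\psi_{11}$ is asymptotically linear on $\mathcal M_1\cup\mathcal M_{24}\cup\mathcal M_{34}$, and $\hat\psi_{12}$ is asymptotically linear on $\mathcal M_{12}\cup\mathcal M_{24}\cup\mathcal M_{34}$. In particular, each is root-$n$ consistent and asymptotically normal there.*

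*(b) On $\mathcal M_1$, the influence function of $\hat\psi_{11}$ is $AW\epsilon/E(AW^2)$, where $W=D-\mu$. The asymptotic variance of the Stage I estimator of Wang et al. exceeds that of $\hat\psi_{11}$ by $E(AW^2r_1^2)/\{E(AW^2)\}^2$. Here $r_1$ is the population least squares residual of $g+\tau$ on $B$ among the exposed.*

Under $\mathcal M_4$, then, any one of the dose, status and outcome models suffices for the dose effect. The status effect is doubly robust whether or not the dose model is correct. Table 1 summarizes the comparison.

**Table 1.** Models under which root-$n$ inference is guaranteed in (2).

| Method | $\psi_{11}$ | $\psi_{12}$ |
|---|---|---|
| Wang et al. (2025) | $\mathcal M_1$ | $\mathcal M_{12}\cup(\mathcal M_1\cap\mathcal M_{34})$ |
| Standard doubly robust estimation | $\mathcal M_1\cup\mathcal M_{34}$ | $\mathcal M_{12}\cup\mathcal M_{34}$ |
| Theorem 2 | $\mathcal M_1\cup\mathcal M_{34}\cup\mathcal M_{24}$ | $\mathcal M_{12}\cup\mathcal M_{34}\cup\mathcal M_{24}$ |

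## 4 Limits Imposed by Misspecification

Throughout this section the law of $X$ is fixed and has no atoms, and $B$ satisfies Assumption 3. The proofs hide random perturbations on small sets of covariate values, an idea taken from Ritov and Bickel (1990) and Robins and Ritov (1997).

### 4.1 Which Working Models Are Needed

No further combination of working models can be added to the last row of Table 1.

**Theorem 3.** *Let $\mathcal J\subseteq\{1,2,3,4\}$, and consider all laws that satisfy the conditions of Theorem 2 and $\mathcal M_j$ for each $j\in\mathcal J$. Some estimator of $\psi_{11}$ is root-$n$ consistent at every such law if and only if $\mathcal J$ contains $\{1\}$, $\{2,4\}$ or $\{3,4\}$. The same is true of $\psi_{12}$ if and only if $\mathcal J$ contains $\{1,2\}$, $\{2,4\}$ or $\{3,4\}$.*

### 4.2 The Smallest Attainable Variance

Fix a law $P_0$ satisfying Assumptions 1–3 and $\mathcal M_2$, with baseline regression $g_0$ and with $\epsilon\sim N(0,\sigma^2)$ independent of $(A,D,X)$. Let $\Theta$ consist of the triples $\vartheta=(\theta,t,s)$ such that

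$$\theta\in\mathbb R^k,\qquad \|t(X)\|_\infty<\infty,\qquad \|s(A,D,X)\|_\infty<1,\qquad E_0(s\mid A,X)=0.$$

Under $P_\vartheta$, the vector $(A,D,X)$ has density $1+s$ relative to $P_0$, and $Y$ is conditionally normal with mean $g_0+t+\theta'F$ and variance $\sigma^2$. The status probability is thus known, while the dose law and the baseline outcome are free.

The set $\Theta$ is open in a Banach space. A subset is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, its complement is dense.

Let $\ell\ge0$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. Put $\rho(V)=E\ell(V^{1/2}Z)$ for $Z\sim N(0,1)$, and

$$J_B=E\{\pi(1-\pi)\nu\nu'\},\qquad J_W=E\{(F-A\nu)(F-A\nu)'\}.$$

**Theorem 4.** *The set $\Theta^\circ$ on which $J_B$ is nonsingular is open and dense in $\Theta$. For every $b\ne0$ and every estimator sequence $T_n$,*

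$$\limsup_n E_\vartheta\,\ell\{\sqrt n(T_n-b'\theta)\}\ \ge\ \rho(\sigma^2b'J_B^{-1}b)$$

*for all $\vartheta\in\Theta^\circ$ outside a meagre set. For $T_n=b'\hat\theta$, the risk converges to the right side at every $\vartheta\in\Theta^\circ$.*

The classical semiparametric bound is $\sigma^2(J_B+J_W)^{-1}$ (Chamberlain, 1992). Other estimators attain it at sufficiently smooth laws. Theorem 4 shows that such improvements are confined to a meagre set. Elsewhere the information $J_W$, which comes from dose variation at fixed $X$, cannot be used.

### 4.3 Uniform Rates

Theorems 1 and 2 are pointwise in the law, as are those of Wang et al. In Section 1.2 the variance diverges as $\kappa\to0$, so uniform behaviour needs separate study.

Fix a law of $(A,X)$ satisfying $\mathcal M_2$, and let $K=E(e^{-|X_1-X_2|^2/2}F_1F_2')$. Let $\mathcal P(C)$ contain the laws with this margin that satisfy Assumptions 1–3 and

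$$E|F|^4\le C,\qquad E(Y-\theta'F)^4\le C,\qquad E(FF')\succeq I/C,\qquad E(\bar F\bar F')\preceq CK. \tag{7}$$

The last condition says that the kernel detects a fixed fraction of the dependence of each $a'F$ on $X$. Both sides have null space $\mathcal N$, so every law in the model belongs to some $\mathcal P(C)$.

With $\tilde w=(A-\hat\pi)/(1-\hat\pi)$, let $\tilde\theta$ minimize

$$\mathbb P_n(Y-\theta'F)^2+n^{-3/2}\sum_{i,j}e^{-|X_i-X_j|^2/2}\,\tilde w_i\tilde w_j(Y_i-\theta'F_i)(Y_j-\theta'F_j).$$

This is a criterion of $k$-class type (see Jakobsen and Peters, 2020). In general such criteria miss the causal parameter when the instruments do not identify it. Here the unidentified directions are unconfounded. Let $\theta^\dagger=\hat\theta$ if $|\hat\theta-\tilde\theta|\le n^{-1/4}$, and $\theta^\dagger=\tilde\theta$ otherwise.

**Theorem 5.**

*(a) For every $C$, we have $\theta^\dagger-\theta=O_p(n^{-1/4})$ uniformly over $\mathcal P(C)$, and $\theta^\dagger$ satisfies (6) at each law in $\mathcal P(C)$.*

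*(b) For $\phi$ as in (3), there is $C_0$ such that for all $C\ge C_0$, all $n$ and all estimators $T_n$,*

$$\sup_{P\in\mathcal P(C)}P\big(|T_n-\psi_{11}|\ge 0.4\,n^{-1/4}\big)\ge 3/8 .$$

*If the last condition in (7) is omitted, no estimator of $\psi_{11}$ is uniformly consistent for such $C$.*

## 5 Discussion

For a semi-continuous exposure, a correct model for who is exposed supports root-$n$ inference on the whole structural dose–response function. In the linear case, the misspecification that biases the estimator of Wang et al. supplies the instrument that corrects it.

There are three limitations. First, the new guarantee relies on the structural model, and Theorem 3 shows that it is lost when effect modification is unrestricted. Second, a slightly misspecified dose model gives a weak instrument, and Wald intervals may then be unreliable in moderate samples. By Theorem 5, no estimator keeps the root-$n$ rate uniformly across such cases. Third, the variance optimality is proved only for normal errors with constant variance. We have not studied finite-sample performance, where the choice of strata and the scaling of $X$ and $F$ will matter.

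## Appendix A Proofs of the Large Sample Results

Write $\|Z\|_q=(\mathbb P_n|Z|^q)^{1/q}$, and write $Z_n\approx Z$ if $\|Z_n-Z\|_q=o_p(1)$ for every $q<\infty$. By Hölder's inequality, this relation is preserved by sums and products when the limits have all moments. We often use the conditional Markov inequality: a variable whose conditional second moment is $o_p(a_n^2)$ is $o_p(a_n)$, and likewise for $O_p$.

### A.1 Three Lemmas

Let $h(x)$ be the function $\omega\mapsto(\cos\omega'x,\sin\omega'x)$, viewed in the $L^2$ space of the standard normal law on $\mathbb R^p$. Then $\langle h(x),h(y)\rangle=e^{-|x-y|^2/2}$. Define linear maps on $\mathbb R^k$ by $Ga=E\{h(X)F'a\}$ and $\hat Ga=\mathbb P_n\{h(X)F'a\}$. Then

$$K=G^*G,\qquad \hat K=\hat G^*\hat G,\qquad E\|\hat G-G\|^2\le E|F|^2/n. \tag{A.1}$$

**Lemma A.1.** *The null space of $G$ is $\mathcal N$, and $\hat Q-Q=O_p(n^{-1/2})$.*

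*Proof.* The equation $Ga=0$ says that the finite signed measure $a'\bar F\,dP_X$ has zero Fourier transform. This is equivalent to $a\in\mathcal N$.

The singular values of $\hat G$ and $G$ differ by at most $\eta_n=\|\hat G-G\|=O_p(n^{-1/2})$. Hence, with probability tending to one, exactly $\dim\mathcal N$ singular values of $\hat G$ are at most $n^{-1/4}$, and these are at most $\eta_n$. Work on this event.

If $G=0$, then $\hat Q=Q=I$. Otherwise let $s_0$ be the least positive singular value of $G$. A unit vector $a$ in the range of $\hat Q$ satisfies $s_0|(I-Q)a|\le\|Ga\|\le2\eta_n$. Since the two projections have equal rank, $\|\hat Q-Q\|=\|(I-Q)\hat Q\|\le2\eta_n/s_0$. ∎

**Lemma A.2.** *Let $Z$ be a function of one observation with all moments, and let $Z_n\approx Z$. Then*

$$\mathsf SZ_n\approx E(Z\mid X),\qquad \mathsf RZ_n\approx\mathsf R'Z_n\approx Z-E(Z\mid X),\qquad \mathsf R_1Z_n\approx\mathsf R_1'Z_n\approx A\{Z-E(Z\mid A,X)\}.$$

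*Proof.* The matrix $\mathsf S$ is a contraction in each $\|\cdot\|_q$, and $\|\mathsf PZ_n\|_q\le O_p(1)\|Z_n\|_2$. We may therefore take $Z_n=Z$. Put $f=E(Z\mid X)$ and $V=Z-f$.

Let $f_m$ be the conditional mean of $f$ given the stratum in $\mathcal C_m$. For $n\ge m$ we have $\mathsf Sf_m=f_m$, so $\|\mathsf Sf-f\|_q\le2\|f-f_m\|_q$. Letting $n\to\infty$ and then $m\to\infty$, the law of large numbers and martingale convergence give $\mathsf Sf\approx f$.

Next, suppose $V_1,\dots,V_n$ are independent and centred given $X_1,\dots,X_n$, with conditional second moments $\varsigma_i$. Since $0\le\mathsf S_{ii}\le1$ and $\sum_i\mathsf S_{ii}\le n^{1/3}$, Hölder's inequality gives

$$E(\|\mathsf SV\|_2^2\mid X_1,\dots,X_n)=\frac1n\sum_i\mathsf S_{ii}\varsigma_i\le\Big(\frac1n\sum_i\mathsf S_{ii}^{4/3}\Big)^{3/4}\|\varsigma\|_4\le n^{-1/2}\|\varsigma\|_4. \tag{A.2}$$

Thus $\|\mathsf SV\|_2=o_p(1)$. All higher norms of $\mathsf SV$ are $O_p(1)$, so interpolation gives $\mathsf SV\approx0$. This proves the first claim.

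Write $\mathsf PZ=B'\hat\gamma$ with $\hat\gamma=O_p(1)$. The first claim gives $(\mathsf I-\mathsf S)B\approx0$, and hence $\mathsf RZ\approx V$. Also $\mathsf R'Z\approx(\mathsf I-\mathsf P)V\approx V$, because $E(BV)=0$.

Given the statuses, the exposed form an independent sample whose size is of order $n$. By positivity, $E(BB'\mid A=1)$ is nonsingular. The same argument applied to this sample gives the last claim. ∎

**Lemma A.3.** *Let $e\approx0$.*

*(a) If $e$ depends only on $(A_i,X_i)_{i\le n}$, then $\hat Q\,\mathbb P_n(Fe)=o_p(n^{-1/2})$.*

*(b) If $e$ depends only on $(X_i)_{i\le n}$ and $w=A/\pi-1$ has all moments, then $\mathbb P_n\{w(\mathsf SF)e\}=o_p(n^{-1/2})$.*

*Proof.* (a) Lemma A.1 gives $(\hat Q-Q)\mathbb P_n(Fe)=o_p(n^{-1/2})$. Given $(A_i,X_i)_{i\le n}$, the terms $QF_ie_i$ are independent and centred. The conditional second moment of their average is $n^{-1}\mathbb P_n\{E(|QF|^2\mid A,X)e^2\}=o_p(n^{-1})$.

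(b) Write $F=\bar F+V$. Given the covariates, the terms $w_i(\mathsf S\bar F)_ie_i$ are independent and centred, and their average has conditional second moment $o_p(n^{-1})$. Since $\mathsf S$ is an orthogonal projection, the remaining part satisfies

$$|\mathbb P_n(we\,\mathsf SV)|\le\|\mathsf S(we)\|_2\,\|\mathsf SV\|_2=o_p(n^{-1/4})\,O_p(n^{-1/4}),$$

where (A.2) is applied to each factor. ∎

### A.2 Proof of Theorem 1

*Nonsingularity.* We have $J=QE(FF')+J_*$, where $J_*=E\{(1-\pi)\bar F\bar F'/\pi^*\}$ is symmetric with null space $\mathcal N$. If $Ja=0$, multiplying by $I-Q$ gives $J_*a=0$, so $a\in\mathcal N$. Then $0=a'Ja=E(a'F)^2$, and $a=0$.

*Convergence of the instruments.* The population logistic log-likelihood is strictly concave in its coefficient $\alpha$, and it is at most $-E\{\min(\pi,1-\pi)|B'\alpha|\}$. It therefore has a unique maximizer $\alpha^*$. Standard M-estimation theory shows that $\hat\alpha$ is asymptotically linear about $\alpha^*$ (van der Vaart, 1998, Chapter 5).

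Put $w=A/\pi^*-1$. Since $1/\hat\pi=1+e^{-B'\hat\alpha}$, the mean value theorem and Assumption 3 give

$$\|\hat w-w\|_q=O_p(n^{-1/2})\quad\text{for every }q<\infty. \tag{A.3}$$

By Lemmas A.1 and A.2, $\hat QF\approx QF$ and $\hat w(I-\hat Q)\mathsf SF\approx w\bar F$. Apply Lemma A.2 again, using $E(QF\mid A,X)=0$ and $w-E(w\mid X)=(A-\pi)/\pi^*$. This gives $\hat H\approx H$, and hence $\hat J\to_pJ$.

*Expansion.* By (1),

$$\hat J(\hat\theta-\theta)=\mathbb P_n(\hat H\epsilon)+\hat Q\,\mathbb P_n(F\cdot\mathsf R_1g)+(I-\hat Q)\,\mathbb P_n\{\hat w(\mathsf SF)\cdot\mathsf Rg\}.$$

The instruments $\hat H$ do not involve the outcomes. Given $(A_i,D_i,X_i)_{i\le n}$, the second moment of $\mathbb P_n\{(\hat H-H)\epsilon\}$ is therefore

$$n^{-1}\mathbb P_n\{|\hat H-H|^2E(\epsilon^2\mid A,D,X)\}=o_p(n^{-1}).$$

So the first term is $\mathbb P_n(H\epsilon)+o_p(n^{-1/2})$.

The function $g=E(Y-\theta'F\mid X)$ has all moments, so $\mathsf R_1g\approx0$ and $\mathsf Rg\approx0$ by Lemma A.2. The second term is $o_p(n^{-1/2})$ by Lemma A.3(a). The third term is always $o_p(1)$, which proves consistency.

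Under $\mathcal M_3$ the third term is zero, because $\mathsf Rg=0$. Under $\mathcal M_2$, replacing $\hat w$ by $w$ changes it by at most

$$\|\hat w-w\|_3\,\|\mathsf SF\|_3\,\|\mathsf Rg\|_3=o_p(n^{-1/2}), \tag{A.4}$$

and what remains is $o_p(n^{-1/2})$ by Lemma A.3(b). The central limit theorem now gives (6). Finally, Lemma A.2 gives $\hat\epsilon\approx\epsilon$, so the sandwich estimator is consistent. ∎

### A.3 Proof of Corollary 1

Condition throughout on the auxiliary sample. Markov's inequality gives $e=g-\check g\approx0$ and $\check H\approx H$. The term $\mathbb P_n(\check H\epsilon)$ is handled as above. In $\mathbb P_n(\check He)$, replacing $\check\pi$ by $\pi$ costs $o_p(n^{-1/2})$, by Hölder's inequality as in (A.4) and the product condition. The two remaining terms are $o_p(n^{-1/2})$ by Lemma A.3. ∎

### A.4 Proof of Theorem 2

On $\mathcal M_{24}\cup\mathcal M_{34}$, the claim for $\hat\psi_{11}$ is a case of Theorem 1.

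On $\mathcal M_1$, there is $a_0\in\mathcal N$ with $a_0'F=AW$. Put $\hat a=\hat Qa_0$. The proof that $\hat J$ has a nonsingular limit did not involve $Y$, so $\hat\theta$ solves (4) with probability tending to one. Multiply (4) by $a_0'$ and use $\mathsf R_1(AB)=0$ to obtain

$$(\hat\psi_{11}-\psi_{11})\,\mathbb P_n\{L\,\mathsf R_1'(\hat a'F)\}=\mathbb P_n\{\epsilon\,\mathsf R_1'(\hat a'F)\}+\mathbb P_n\{\hat a'F\cdot\mathsf R_1(g+\tau)\}.$$

Here $\mathsf R_1'(\hat a'F)\approx AW$ and $E(LW)=E(AW^2)>0$. The first term on the right is $\mathbb P_n(AW\epsilon)+o_p(n^{-1/2})$, as in Section A.2. The second is $o_p(n^{-1/2})$ by Lemma A.3(a). This gives the influence function in (b).

Wang et al. regress $Y$ on $(1,D,\hat\mu)$ among the exposed, where $\hat\mu$ is the least squares fit of $D$ on $B$. The residual of $D$ on $(1,\hat\mu)$ is $D-\hat\mu$. Their estimator is therefore the coefficient of $D$ in the regression of $Y$ on $(D,B)$, with influence function $AW(\epsilon+r_1)/E(AW^2)$. Since $E(AW^2\epsilon r_1)=0$, part (b) follows.

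For a variable $Z$, let $\hat m_a$ be its least squares fit on $B$ among individuals with $A=a$, and define

$$\Lambda_n(Z)=\mathbb P_n\Big\{\hat m_1-\hat m_0+\frac{A(Z-\hat m_1)}{\hat\pi}-\frac{(1-A)(Z-\hat m_0)}{1-\hat\pi}\Big\}.$$

This map is linear, so

$$\hat\psi_{12}=\Lambda_n(Y-\hat\psi_{11}L)=\Lambda_n(Y-\psi_{11}L)-(\hat\psi_{11}-\psi_{11})\Lambda_n(L).$$

The first term is the ordinary AIPW estimator for a response whose mean given $(A,X)$ is $g+A\tau$. A Taylor expansion in its finite-dimensional coefficients shows that it is asymptotically linear about its limit. That limit is $E\tau$ if the logistic model or both linear regressions are correct (Bang and Robins, 2005), that is, on $\mathcal M_2\cup\mathcal M_{34}$. Since $\Lambda_n(L)$ converges in probability to a constant, (a) follows. ∎

## Appendix B Proofs of the Pointwise Lower Bounds

### B.1 A General Bound

We enlarge the construction of Section 4.2. The mean of $Y$ is now $g_0+Mt(X)+\theta'F$, where either $M=1$ or $M=A$. The function $s$ is a *tilt* of one fixed type:

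- A *joint* tilt is a bounded function of $(A,D,X)$ with mean zero given $X$.
- A *status* tilt is a joint tilt that depends only on $(A,X)$.
- A *dose* tilt is a bounded function of $(A,D,X)$ with mean zero given $(A,X)$.

In each case $\Theta$ is open in a Banach space. The target is $\chi(\vartheta)=b'\theta+\iota\,Et(X)$ with $\iota\in\{0,1\}$, and the risk is $\mathcal R_n(\vartheta)=E_\vartheta\ell[\sqrt n\{T_n-\chi(\vartheta)\}]$. The risk is continuous in $\vartheta$, because $P_\vartheta$ is continuous in total variation and $\ell$ is bounded and uniformly continuous.

We use the following coupling. Split $\mathbb R^p$ into $m$ sets of equal probability. Let $\xi(x)$ be constant on each set, with independent and identically distributed values. Draw $\xi$, and then draw $n$ observations whose conditional law given $X$ depends on $\xi$ only through $\xi(X)$. Compare this with a sample in which each observation receives its own independent value of $\xi$. The two conditional laws agree whenever the $X_i$ fall in distinct sets. Hence

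$$\text{the two sample laws differ by at most }n^2/m\text{ in total variation.} \tag{B.1}$$

**Lemma B.1.** *Let $\vartheta\in\Theta$ and $a\in\mathbb R^k$. Let $u(X)$ be bounded, and let $v$ be a tilt of the given type under $P_\vartheta$. Put*

$$\dot\chi=b'a-\iota Eu,\qquad \mathcal I=\sigma^{-2}E_\vartheta\{a'F-M(u+v)\}^2.$$

*If $\mathcal I>0$, then $\liminf_n\sup_{\mathcal U}\mathcal R_n\ge\rho(\dot\chi^2/\mathcal I)$ for every neighbourhood $\mathcal U$ of $\vartheta$.*

*Proof.* Let $\xi$ take the values $\pm1$ with equal probability, and define

$$\vartheta_{z,\xi}=\big(\theta+za,\ \ t-z(u+\xi/\eta),\ \ (1+s)(1+\eta\xi v)-1\big).$$

The third entry is a tilt of the given type under $P_0$. Fix $\eta>0$ and then $z_0>0$ so small that $\vartheta_{z,\xi}\in\mathcal U$ for all $m$, all $\xi$ and all $|z|\le z_0$.

Let $\bar P_z$ be the law of one observation with its own independent sign. As $m\to\infty$, $\int\xi\,dP_X\to_p0$, and so $\chi(\vartheta_{z,\xi})\to_p\chi(\vartheta)+z\dot\chi$. Average the risk over $\xi$ and let $m\to\infty$ with $n$ fixed. By (B.1),

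$$\sup_{\mathcal U}\mathcal R_n\ \ge\ \sup_{|z|\le z_0}E_{\bar P_z}\,\ell[\sqrt n\{T_n-\chi(\vartheta)-z\dot\chi\}]. \tag{B.2}$$

If the sign were observed, $z$ would index a normal regression. That model is differentiable in quadratic mean, with score $\sigma^{-2}\epsilon\{a'F-M(u+\xi/\eta)\}$ at $z=0$. Discarding part of an observation preserves differentiability in quadratic mean and replaces the score by its conditional expectation (Le Cam and Yang, 1988). At $z=0$ we have $\bar P_0=P_\vartheta$ and $E(\xi\mid Y,A,D,X)=\eta v$. Thus $\bar P_z$ has score $\sigma^{-2}\epsilon\{a'F-M(u+v)\}$ and information $\mathcal I$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that, in a model differentiable in quadratic mean with information $\mathcal I>0$, the lower limit of the right side of (B.2) is at least $\rho(\dot\chi^2/\mathcal I)$. ∎

**Lemma B.2.** *Let $\rho_*$ be continuous on an open set $\Theta'\subseteq\Theta$. Suppose $\liminf_n\sup_{\mathcal U}\mathcal R_n\ge\rho_*(\vartheta)$ for each $\vartheta\in\Theta'$ and each neighbourhood $\mathcal U$ of it. Then $\{\vartheta\in\Theta':\limsup_n\mathcal R_n(\vartheta)<\rho_*(\vartheta)\}$ is meagre.*

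*Proof.* This set is the union over $j\ge1$ of the relatively closed sets

$$\mathcal E_j=\{\vartheta\in\Theta':\mathcal R_n(\vartheta)\le\rho_*(\vartheta)-1/j\text{ for all }n\ge j\}.$$

Suppose $\vartheta$ is interior to $\mathcal E_j$. By continuity of $\rho_*$, it has a neighbourhood on which $\mathcal R_n\le\rho_*(\vartheta)-1/(2j)$ for all $n\ge j$. This contradicts the hypothesis. ∎

### B.2 Proof of Theorem 3

Sufficiency is Theorem 2. For necessity it is enough to treat the maximal excluded sets. These are $\{4\}$ and $\{2,3\}$ for $\psi_{11}$, and $\{2,3\}$, $\{1,4\}$ and $\{1,3\}$ for $\psi_{12}$.

Under $P_0$, let $A$ be a fair coin and let $D\sim N(c+1,1)$ among the exposed, both independently of $X$. Take $g_0=0$ and $\sigma=1$. The choice $M=1$ preserves $\mathcal M_4$, and $M=A$ preserves $\mathcal M_3$. Status tilts preserve $\mathcal M_1$, and dose tilts preserve $\mathcal M_2$. Each $P_\vartheta$ satisfies the conditions of Theorem 2, with $\pi$ bounded away from $0$ and $1$.

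The targets have the required form. Writing $\theta=(\theta_1,\theta_2')'$, we have $\psi_{11}=\theta_1$ and $\psi_{12}=\theta_2'EB+\iota Et$, where $\iota=1$ exactly when $M=A$. At a given $\vartheta$, make the following choices.

| Target | $\mathcal J$ | $M$ | Tilt | $a'F$ | $u$ | $v$ | $\dot\chi$ |
|---|---|---|---|---|---|---|---|
| $\psi_{11}$ | $\{4\}$ | $1$ | joint | $L$ | $\pi(\mu-c)$ | $L-\pi(\mu-c)$ | $1$ |
| $\psi_{11}$ | $\{2,3\}$ | $A$ | dose | $L$ | $\mu-c$ | $A(D-\mu)$ | $1$ |
| $\psi_{12}$ | $\{2,3\}$ | $A$ | dose | $L$ | $\mu-c$ | $A(D-\mu)$ | $c-E\mu$ |
| $\psi_{12}$ | $\{1,4\}$ | $1$ | status | $A$ | $\pi$ | $A-\pi$ | $1$ |
| $\psi_{12}$ | $\{1,3\}$ | $A$ | status | $A$ | $0$ | $(A-\pi)/(1-\pi)$ | $1$ |

In the third row let $\Theta'$ be the nonempty open set where $E\mu\ne c$. In the other rows let $\Theta'=\Theta$.

In every row $a'F=M(u+v)$. By truncating and recentring, we can approximate $u$ and $v$ in $L^2$ by bounded functions of the same kinds. Adding a small constant to $u$ if necessary ensures $\mathcal I>0$. Along these approximations $\dot\chi^2/\mathcal I\to\infty$.

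Take $\ell(x)=x^2/(1+x^2)$. By Lemma B.1, Lemma B.2 applies with $\rho_*=1$. By Baire's theorem, every estimator has $\limsup_n\mathcal R_n(\vartheta)=1$ at some $\vartheta\in\Theta'$. At that law $\sqrt n\{T_n-\chi(\vartheta)\}$ is not tight. ∎

### B.3 Proof of Theorem 4

Here $M=1$, $\iota=0$, and the tilts are dose tilts. The matrix $J_B$ is continuous in $\vartheta$ and has null space $\mathcal N$. Hence $\Theta^\circ$ is open.

To prove density, suppose $0\ne a\in\mathcal N$ at $\vartheta$, and let

$$v=\operatorname{sgn}(a'F)-E_\vartheta\{\operatorname{sgn}(a'F)\mid A,X\}.$$

Then $E_\vartheta(a'Fv\mid X)=E_\vartheta(|a'F|\mid X)$, which is positive on a set of positive probability. Choose a subset $\mathcal X_0$ of that set, with positive probability so small that $E_\vartheta\{1(X\notin\mathcal X_0)\bar F\bar F'\}$ still has null space $\mathcal N$.

Multiply the density of $(A,D,X)$ by $1+\eta\,1(X\in\mathcal X_0)v$, with $\eta>0$ arbitrarily small. This leaves $\bar F$ unchanged outside $\mathcal X_0$ and makes $a'\bar F>0$ on $\mathcal X_0$. The new null space is therefore strictly smaller. At most $k$ such steps reach $\Theta^\circ$.

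Now fix $\vartheta\in\Theta^\circ$ and take $a=J_B^{-1}b$. Let bounded functions $u$ and dose tilts $v$ approach $a'\bar F$ and $a'(F-A\nu)$ in $L^2$. Then $a'F-u-v\to(A-\pi)a'\nu$, and

$$\frac{\dot\chi^2}{\mathcal I}\ \to\ \frac{\sigma^2(b'a)^2}{a'J_Ba}=\sigma^2b'J_B^{-1}b.$$

Lemmas B.1 and B.2 give the lower bound.

On $\Theta^\circ$ we have $Q=0$, $H=(A-\pi)\nu$ and $J=E(HH')=J_B$. Thus $\Sigma=\sigma^2J_B^{-1}$, and Theorem 1 shows that $b'\hat\theta$ attains the bound. ∎

## Appendix C Proof of Theorem 5

### C.1 Upper Bound

Put $U=Y-\theta'F$, $\delta=\tilde\theta-\theta$ and $\zeta=\mathbb P_n\{\tilde w\,h(X)U\}$. With $\pi$ in place of $\hat\pi$, the summands of $\zeta$ are centred and have second moments bounded over $\mathcal P(C)$. As in (A.3), estimating $\pi$ changes $\tilde w$ by $O_p(n^{-1/2})$ in $\|\cdot\|_2$, and this bound involves only the fixed law of $(A,X)$. Hence $\|\zeta\|=O_p(n^{-1/2})$ uniformly over $\mathcal P(C)$. By Chebyshev's inequality, $\hat G$, $\mathbb P_n(FF')$ and $\mathbb P_n(FU)$ are also uniformly within $O_p(n^{-1/2})$ of their means.

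Since $\tilde wF=F$, the criterion at $\tilde\theta$ equals $\mathbb P_n(U-\delta'F)^2+\sqrt n\|\zeta-\hat G\delta\|^2$. The normal equation is

$$\mathbb P_n(FF')\,\delta=\mathbb P_n(FU)+\sqrt n\,\hat G^*(\zeta-\hat G\delta). \tag{C.1}$$

For every $a$, (7) gives $|a'E(FU)|=|E(a'\bar Fg)|\le C^{3/4}\|Ga\|$. Multiply (C.1) by $\delta'$ and use $\|G\delta\|\le\|\hat G\delta\|+O_p(n^{-1/2})|\delta|$. With probability tending uniformly to one,

$$\frac{|\delta|^2}{2C}+\sqrt n\,\|\hat G\delta\|^2\le O_p(1)\big(\|\hat G\delta\|+n^{-1/2}|\delta|\big).$$

Completing both squares gives $|\delta|=O_p(n^{-1/4})$ and $\|\hat G\delta\|=O_p(n^{-1/2})$, uniformly over $\mathcal P(C)$. Since $|\theta^\dagger-\tilde\theta|\le n^{-1/4}$, the uniform claim follows.

At a fixed law, $\|G\delta\|=O_p(n^{-1/2})$ implies $(I-Q)\delta=O_p(n^{-1/2})$. Multiply (C.1) by $Q$. Since $E(QFU)=0$ and $\|\hat GQ\|=O_p(n^{-1/2})$, we obtain $Q\,\mathbb P_n(FF')\delta=O_p(n^{-1/2})$. The matrix $QE(FF')Q$ is invertible on $\mathcal N$, so $\delta=O_p(n^{-1/2})$. By Theorem 1, $\theta^\dagger=\hat\theta$ with probability tending to one. ∎

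### C.2 Lower Bound

Since the law of $X$ has no atoms, there is a function $r(X)$ with $|r|\le1$ outside the span of $B$. Let $\xi$ be the step function of Section B.1, now with standard normal values. For $0<\kappa\le1$, put $\beta=\kappa/(1+\kappa^2)$ and define two laws by

$$D=c+\kappa\{r(X)+\xi(X)\}+W\ \text{ if }A=1,\qquad Y=\pm\{\beta L-\xi(X)\}+\epsilon .$$

Here $W$ and $\epsilon$ are standard normal, independent of each other and of $(A,X)$. Given $\xi$, both laws satisfy (1) and (3), with $\psi_{11}=\pm\beta$.

*Membership of $\mathcal P(C)$.* By the Fourier argument of Lemma A.1, the map $a\mapsto E\{\pi(a_1r+a_2'B)h(X)\}$ is injective. Let $s_1>0$ be its least singular value. The second moment of $\|\int\pi\xi h\,dP_X\|$ is at most $1/m$. So, with probability tending to one as $m\to\infty$,

$$\int\xi^4\,dP_X\le4,\qquad \Big\|\int\pi\xi h\,dP_X\Big\|\le s_1/2.$$

On this event the fourth moments in (7) are bounded. Also

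$$E(a'F)^2=a_1^2P(A=1)+E[\pi\{\kappa a_1(r+\xi)+a_2'B\}^2]$$

is at least a positive constant times $|a|^2$. Finally, $\|Ga\|\ge(s_1/2)|(\kappa a_1,a_2)|$, while $E(a'\bar F)^2$ is at most a constant times $|(\kappa a_1,a_2)|^2$. Thus (7) holds with a constant $C_0$ that does not depend on $\kappa$, $m$ or $n$.

*Distance between the mixtures.* By (B.1), letting $m\to\infty$ allows us to give each observation its own independent $\xi$. The law of $(A,D,X)$ is then the same under both signs, and $Y\sim N(0,2)$ given $A=0$ and $X$.

For the exposed, put $\tilde W=\kappa\xi+W$, so that

$$Y=\pm\{\beta\kappa r+(\beta\tilde W-\xi)\}+\epsilon .$$

The choice of $\beta$ makes $\beta\tilde W-\xi$ independent of $\tilde W$. Given $A=1$, $D$ and $X$, the outcome is therefore normal with mean $\pm\beta\kappa r$ and a common variance of at least $1$. The Kullback–Leibler divergence between the two laws is at most $2\beta^2\kappa^2\le2\kappa^4$.

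Take $\kappa=n^{-1/4}/2$, so that $\beta\ge0.4\,n^{-1/4}$. By Pinsker's inequality, the two sample laws are within $1/4$ in total variation. The events $\{|T_n-\beta|<\beta\}$ and $\{|T_n+\beta|<\beta\}$ are disjoint, so the two error probabilities sum to at least $3/4$. This proves the displayed bound in (b).

For the last claim, take $r=0$ and $\kappa=1$. The first three conditions in (7) still hold, after enlarging $C_0$ if necessary. The two mixture laws now coincide, while $\psi_{11}=\pm1/2$. ∎
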